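# How close to their optimum can regression smoothing parameters be chosen on a lattice when the error variance is unknown?

Claude

*Autonomous unpublished manuscript*

Short title: Limits of automatic regression smoothing

Key words and phrases: bandwidth selection, kernel regression, minimax lower bound, multivariate smoothing, variance estimation.

## ABSTRACT

Kernel regression on a circular lattice in $p$ dimensions is considered, with a smooth second order kernel and normal errors of unknown variance. Härdle, Hall and Marron stated that their limit theorem for the distance between an automatic bandwidth and the squared error optimal one holds in every dimension, with relative error $n^{-p/(2p+8)}$. For nonconstant, twice continuously differentiable regression functions, selectors based on the corrected residual sum of squares are shown to obey that theorem when $p\le7$, and in general not when $p\ge8$. A different selector obeys it when $p\le10$. When $p\ge11$ every selector misses the stated rate outside a meagre set of parameters, and the best exponent is $4/p$. The local minimax risk is found, with its constant, over shrinking Sobolev neighborhoods of order $2\le s<2+p/4$ of a trigonometric polynomial. Both transitions also occur in one dimension when the noise level decreases as a power of $n$.

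## 1. Introduction

Suppose that a function $m$ of $p$ variables is to be recovered by kernel smoothing from observations

$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$

The best bandwidth for the sample in hand is $\hat h_0$, which minimizes the average square error. It depends on $m$, so a bandwidth $\hat h$ computed from the data has to be used in its place.

Härdle, Hall and Marron (1988), called HHM below, showed for $p=1$ that many selectors share one limit theorem. The relative error $\hat h/\hat h_0-1$ is asymptotically normal at rate $n^{-1/10}$, and the excess square error is of order $1/n$. Their Remark 3.5(b) states that in dimension $p$ the excess is still of order $1/n$, with a bandwidth error that corresponds to the relative rate $n^{-p/(2p+8)}$. (Numbered items refer to their manuscript of November 1985.) On that account, selection becomes steadily easier as $p$ grows. HHM also attribute the large differences between selectors in the simulations of Rice (1984) to a very small noise level.

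This paper determines how far the theorem extends in both directions, toward high dimension and toward low noise, for a lattice design with normal errors. The two questions have the same answer. A selector must know the error variance, at least implicitly, to the relative accuracy it seeks for the bandwidth. The variance estimate implicit in the residual sum of squares is the first thing to fail, and at fixed noise it fails at $p=8$. A better estimate repairs this for $p=8,9,10$. From $p=11$ on there is no repair, because a twice differentiable function can imitate enough noise to move $\hat h_0$ by more than the claimed error.

The closest earlier lower bounds for estimating $\hat h_0$ are those of Hall and Marron (1987) and Hall and Johnstone (1992), which confirm the rate $n^{-1/10}$ in one dimension. Disguising signal as noise is a known device in variance estimation, see Spokoiny (2002), Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). Here it is applied to the random target $\hat h_0$, and it yields a second term in the minimax risk, with an exact constant.

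The theorems are stated in Section 2 and discussed in Section 3. Section 4 tabulates the rates and Section 5 concludes. All proofs are in the appendix.

## 2. Behavior of data-driven bandwidths on a lattice

Let the $x_i$ run over $\{1/N,\dots,1\}^p$, where $n=N^p$, $p$ is fixed and $N\to\infty$ through odd integers. The design is circular: all functions have period one in each variable, and differences $x-x_i$ are taken on the torus. The estimator is

$$\hat m_h(x)=n^{-1}h^{-p}\sum_iK\Big(\frac{x-x_i}h\Big)Y_i .$$

The kernel $K$ is an infinitely differentiable, compactly supported, even probability density with $K(0)>0$ and covariance matrix $\kappa I$. Put

$$V=\int K^2,\quad V_1=\int(pK+u\cdot\nabla K)^2,\quad \gamma=\frac{2K(0)}{(p+4)V},\quad v=\frac{4(pV+2V_1)}{p^2(p+4)^2V^2}.$$

The errors are independent $N(0,\sigma^2)$. To treat fixed and small noise together, $\sigma$ is taken at or near

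$$\sigma_n=\sigma_0n^{-a},\qquad 0\le a<2/p .$$

The setting of HHM is $a=0$. Similarly $m$ is taken at or near a fixed nonconstant function $m_0\in C^2$. With $\Delta$ the Laplacian, the usual asymptotic bandwidth is

$$h_n=\Big(\frac{pV\sigma_n^2}{4\beta n}\Big)^{1/(p+4)},\qquad \beta=\frac{\kappa^2}4\int(\Delta m_0)^2. \tag{2.1}$$

The condition $a<2/p$ says that the number of points in a window tends to infinity.

All bandwidths lie in $H_n=[n^{\delta-1/p},n^{-\delta}]$, where $\delta>0$ is so small that $\delta<(1+2a)/(p+4)<1/p-\delta$. A *selector* is any measurable function of the data with values in $H_n$. The optimal bandwidth $\hat h_0$ is the smallest minimizer of

$$d_A(h)=n^{-1}\sum_i[\hat m_h(x_i)-m(x_i)]^2 .$$

Write $C_n=\frac12p(p+4)V\sigma_n^2/(nh_n^p)$. The limit theorem under examination is

$$h_n^{-p/2}\Big(\frac{\hat h}{\hat h_0}-1\Big)\to N(0,v),\qquad \frac{d_A(\hat h)-d_A(\hat h_0)}{C_nh_n^p}\to v\chi_1^2, \tag{2.2}$$

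in distribution. For $a=0$ these are the rates of Remark 3.5(b) of HHM.

Let $\mathrm{RSS}(h)=n^{-1}\sum_i[Y_i-\hat m_h(x_i)]^2$. Let $\ell(h)=K(0)/(nh^p)$ be the weight of an observation in its own fitted value, and $\ell_n=\ell(h_n)$. The classical selectors minimize

$$\mathrm{RSS}(h)\,\Xi(\ell(h)),\qquad \Xi(\ell)=1+2\ell+q\ell^2+o(\ell^2), \tag{2.3}$$

where $\Xi$ is twice continuously differentiable near zero. The coefficient $q$ is 4 for Rice's $T$, 3 for generalized cross-validation, 2 for AIC and FPE, and 0 for Shibata's selector. Two thresholds will appear:

$$a_1=\frac{8-p}{6p},\qquad a_2=\frac{32+8p-p^2}{2p(3p+8)},\qquad a_1<a_2<\frac2p .$$

Note that $a_1>0$ exactly when $p\le7$, and $a_2\ge0$ exactly when $p\le10$.

**Theorem 1:** Let $m=m_0$ and $\sigma=\sigma_n$, and let $\hat h$ minimize (2.3). Then

$$\log(\hat h/\hat h_0)=h_n^{p/2}X_n+\big\{\tfrac12+(q-4)\gamma+o_p(1)\big\}\ell_n ,$$

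where $X_n\to N(0,v)$ in distribution, and

$$d_A(\hat h)-d_A(\hat h_0)=\{1+o_p(1)\}C_n\log^2(\hat h/\hat h_0).$$

Hence (2.2) holds if $a<a_1$. If $a\ge a_1$ it fails unless $q=4-1/(2\gamma)$. In particular it then fails for Rice's $T$, whatever the kernel.

One might hope to rescue (2.2) by using the exceptional value of $q$, or a more elaborate factor. In the worst case this gains no power of $n$.

**Theorem 2:** Let $m_0$ be a nonconstant trigonometric polynomial and $\sigma=\sigma_n$. Suppose $\hat h$ minimizes $\mathrm{RSS}(h)\Xi_n(h)$, where the $\Xi_n$ are arbitrary nonrandom positive functions. For each $\eta>0$ there are functions $m_n\to m_0$ in $C^2$ such that

$$\liminf_{n\to\infty}P_{m_n}\big[\,|\log(\hat h/\hat h_0)|\ge n^{-\eta}\ell_n\big]\ge\tfrac12 .$$

Now allow all selectors. Let $\Lambda$ be the set of $j\in\mathbb Z^p$ whose coordinates are all less than $N/2$ in modulus. For $s\ge2$ define

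$$\theta_j(m)=n^{-1}\sum_im(x_i)e^{-2\pi\mathrm i\,j\cdot x_i},\quad w_j=(1+|2\pi j|^2)^s,\quad J_s(m)^2=\sum_{j\in\Lambda}w_j|\theta_j(m)|^2 .$$

Thus $J_s(m)$ is the Sobolev norm of the trigonometric interpolant of $m$. With $\Lambda^*=\{j\in\Lambda:|j|>N^{1/2}\}$ and $R\ge0$, put

$$\tilde\sigma^2=\frac{\sum_{\Lambda^*}w_j|\theta_j(Y)|^2-R^2/2}{n^{-1}\sum_{\Lambda^*}w_j}. \tag{2.4}$$

Let $\tilde h_{s,R}$ minimize $\mathrm{RSS}(h)+2\tilde\sigma^2\ell(h)$.

**Theorem 3:** Let $m_0$ be a nonconstant trigonometric polynomial, $s\ge2$, and $1/\log n\le R_n\to0$. Define

$$\Theta_n=\{(m,\sigma):J_s(m-m_0)\le R_n,\ |\sigma^2/\sigma_n^2-1|\le R_n\},$$

$$b_n=\frac{\gamma R_n^2\,n^{-2s/p}}{2\sigma_n^2\int_{[-1/2,1/2]^p}|2\pi u|^{2s}\,du}.$$

The selector $\hat h=\tilde h_{s,R_n}$ satisfies

$$\sup_{\Theta_n}E\log^2(\hat h/\hat h_0)\le\{1+o(1)\}(vh_n^p+b_n^2),$$

$$\sup_{\Theta_n}E[d_A(\hat h)-d_A(\hat h_0)]\le\{1+o(1)\}C_n(vh_n^p+b_n^2).$$

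If $s<2+p/4$, every selector satisfies the two reverse inequalities. The right sides are then the exact asymptotic minimax risks.

The assertion of HHM concerns a fixed regression function, so a minimax bound does not by itself contradict it. The last theorem does. Recall that a set is meagre if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meagre subset of $C^2\times(0,\infty)$ is dense.

**Theorem 4:** Let $\sigma=\sigma_0n^{-a}$ and $r_n=n^{2a-4/p}$.

(i) If $a\le a_2$, then $\tilde h_{2,0}$ satisfies (2.2) for every nonconstant $m=m_0\in C^2$ and every $\sigma_0>0$.

(ii) If $a>a_2$, then $\log(\tilde h_{2,0}/\hat h_0)=o_p(r_n)$ for every such pair.

(iii) If $a>a_2$, then for every selector $\hat h$ and every positive sequence $\eta_n\to0$, the set of $(m,\sigma_0)\in C^2\times(0,\infty)$ at which $\log(\hat h/\hat h_0)=O_p(\eta_nr_n)$ is meagre. So is the set at which $d_A(\hat h)-d_A(\hat h_0)=O_p(\sigma^2/n)$.

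At fixed noise, therefore, a selector obeying (2.2) for all nonconstant $m\in C^2$ and all $\sigma$ exists if and only if $p\le10$.

## 3. Discussion and Remarks

**Remark 3.1:** The obstruction comes from ignorance of $\sigma$. If $\sigma$ is known, Lemma 3 below shows that the minimizer of $\mathrm{RSS}(h)+2\sigma^2\ell(h)$ obeys (2.2) for all $p$ and all $a<2/p$. Extra smoothness also removes it. For $a=0$ and $s\ge2$, Theorem 3 shows that the rate of HHM is attainable in mean square, uniformly over $\Theta_n$, if and only if

$$s\ge\frac{p^2}{4(p+4)} .$$

**Remark 3.2:** The rate $n^{-4/p}$ is familiar from variance estimation in high dimension, see Spokoiny (2002) and Cai, Levine and Wang (2009). Munk, Bissantz, Wagner and Freitag (2005) study difference estimators on lattices. These results do not transfer through (2.1), because a perturbation which imitates noise also changes the bias of $\hat m_h$. Formula (2.1) would suggest that $\log\hat h_0$ moves by $1/(p+4)$ times the relative change in $\sigma^2$. The correct factor is $\gamma$, by Lemma 4. The moment matching used for Theorem 4(iii) is borrowed from Wang, Brown, Cai and Levine (2008).

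**Remark 3.3:** The term $vh_n^p$ in Theorem 3 is a bound of the type conjectured in Remark 3.7 of HHM. For $p=1$ and fixed noise its order is known. Hall and Johnstone (1992) showed that the constant of cross-validation can be reduced for sufficiently smooth curves, so some restriction on $s$ is to be expected. For $p=1$ the limit $2+p/4$ equals $9/4$, which also appears in Hall and Marron (1991). The proof here combines the identity of Stein (1981) with the integration by parts behind the van Trees inequality, see Gill and Levit (1995). The coefficient of $V_1$ in $v$ is twice the one obtained from Lemma 4 of the 1985 manuscript. It is derived in Lemma 2 below.

**Remark 3.4:** Li and Racine (2004) found a change at $p=4$ in the rate at which cross-validation approaches the *asymptotic* bandwidth. That effect comes from higher order terms in the bias expansion. Such terms are common to $\hat h$ and $\hat h_0$, and cancel from the difference studied here.

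**Remark 3.5:** Two other selectors of HHM are covered. Leave-one-out cross-validation, with the remaining weights divided by $1-\ell(h)$, equals generalized cross-validation in this design. Rice's unbiased risk selector estimates $\sigma^2$ from first differences, say in the first coordinate, with bias $\{\frac12\int(\partial_1m)^2+o(1)\}n^{-2/p}$. For $a=0$ and $\partial_1m\not\equiv0$, Lemma 3 shows that it loses the rate in (2.2) as soon as $p\ge7$.

**Remark 3.6:** The proof of the upper bounds in Theorem 3 applies to any fixed standardized error law with all moments finite. The lower bounds use normality and the lattice. Nothing is claimed for random designs, where close pairs of points carry further information on $\sigma$. For variance estimation in that case see Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026).

## 4. Comparison of rates

Table 1 gives the exponent $e$ in the relative error $n^{-e}$, for fixed noise and $m\in C^2$. The entries come from Theorems 1 and 4, and no simulation is involved.

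TABLE 1

| $p$ | stated by HHM | Rice's $T$ | best possible |
|---|---|---|---|
| 1 | 1/10 | 1/10 | 1/10 |
| 7 | 7/22 | 7/22 | 7/22 |
| 8 | 1/3 | 1/3, limit not centered | 1/3 |
| 9 | 9/26 | 4/13 | 9/26 |
| 10 | 5/14 | 2/7 | 5/14 |
| 11 | 11/30 | 4/15 | 4/11 |
| 12 | 3/8 | 1/4 | 1/3 |
| 20 | 5/12 | 1/6 | 1/5 |

"Best possible" is meant in the sense of Theorem 3 with $s=2$, and for $p\ge11$ also in the sense of Theorem 4. The stated exponent increases to $1/2$. The best exponent peaks at $p=11$ and then decreases to zero. Since $Nh_n$ grows very slowly when $p$ is large, these limits are not meant as approximations for moderate samples.

For $p=1$ the classical selectors stop being equivalent when $\sigma$ falls to order $n^{-7/6}$. This supports the explanation that HHM give of Rice's results. The theorem can be restored down to $\sigma$ of order $n^{-39/22}$, and for no smaller power of $n$.

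Theorem 1 also says that the selected bandwidth tends to increase with $q$. The mean bandwidths in Table 4 of HHM for $T$, GCV, FPE, AIC and Shibata's selector are .560, .529, .498, .494 and .394. This agrees with the order $q=4,3,2,2,0$.

## 5. Conclusions

In the setting of Theorem 3 the minimax risk has two parts. The first is the random fluctuation identified by HHM. The second is the squared half-distance between two optimal bandwidths which the data cannot tell apart. The second dominates when the dimension is high or the noise is low.

The classical selectors lose accuracy before this limit is reached, and no nonrandom correction factor prevents that uniformly. Estimating the variance separately, from the high frequencies of the data, attains the limit.

## Appendix

Work with $t=\log h$, and let primes and superscripts $(r)$ denote derivatives in $t$. Put

$$T_n=\log H_n,\quad t_n=\log h_n,\quad I_n=[t_n-1,t_n+1],\quad \hat t_0=\log\hat h_0,\quad D=h_n^{-p}.$$

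Both $D$ and $n/D$ grow as positive powers of $n$. Let $\mu$ and $\mu_0$ be the vectors of lattice values of $m$ and $m_0$. Every vector arises in this way from a trigonometric polynomial.

Let $S=S(t)$ be the symmetric circulant matrix taking $Y$ to the fitted values, with eigenvalues $\lambda_j$, $j\in\Lambda$. For large $n$, $\operatorname{tr}S=K(0)h^{-p}$. With $|\cdot|$ the Euclidean norm, define

$$L=|SY-\mu|^2,\quad Q=|Y-SY|^2,\quad B=|(I-S)\mu|^2,\quad M=EL=B+\sigma^2\operatorname{tr}S^2,$$

$$M_*=n\beta h^4+\sigma_n^2Vh^{-p}=\sigma_n^2VD\big\{\tfrac p4e^{4(t-t_n)}+e^{-p(t-t_n)}\big\}.$$

Thus $L=nd_A$ and $Q=n\,\mathrm{RSS}$. The function $M_*$ is minimized at $t_n$, where its second derivative is $c_n=p(p+4)V\sigma_n^2D=2nC_n$. Expanding the square gives

$$Q=|\epsilon|^2+L+W-2\sigma^2\operatorname{tr}S, \tag{A.1}$$

where $W=2\langle(I-S)\mu,\epsilon\rangle-2(\epsilon^TS\epsilon-\sigma^2\operatorname{tr}S)$. Moreover $W'=-2Z$, where

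$$Z(t)=\langle S'Y,\epsilon\rangle-\sigma^2\operatorname{tr}S' .$$

Lemmas 1 to 4 hold uniformly over any sequence of parameter sets on which $J_2(m-m_0)+|\sigma^2/\sigma_n^2-1|\to0$ uniformly. In these lemmas the errors need only be independent and identically distributed, with mean zero, variance $\sigma^2$, and each moment of $\epsilon_i/\sigma$ bounded in $n$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. Write $X\prec y$ if, for each $\eta>0$, $|X|\le n^\eta y$ w.o.p. In statements made w.o.p., the symbols $o(\cdot)$ and $\sim$ refer to nonrandom uniform bounds. The letters $c,C$ denote positive constants, and $\hat K(\xi)=\int K(u)e^{-2\pi\mathrm i\,u\cdot\xi}du$.

**Lemma 1:** We have $J_2(f)\le C\|f\|_{C^2}$ for all $f\in C^2$. For $r\le3$ and every $k$, uniformly on $T_n$,

$$\lambda_j^{(r)}=\{(\xi\cdot\nabla)^r\hat K\}(hj)+O(n^{-k}), \tag{A.2}$$

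$$\max_j|\lambda_j^{(r)}|\le C,\qquad \operatorname{tr}\{(S^{(r)})^2\}\le Ch^{-p},\qquad |(I-S)^{(r)}\mu|^2\le Cnh^4, \tag{A.3}$$

$$B^{(r)}\sim4^rn\beta h^4,\quad (\operatorname{tr}S^2)^{(r)}\sim(-p)^rVh^{-p},\quad |S'\mu|^2\sim4n\beta h^4,\quad \operatorname{tr}\{(S')^2\}\sim V_1h^{-p}. \tag{A.4}$$

**Lemma 2:** For $r\le2$,

$$\sup_{T_n}\frac{|(L-M)^{(r)}|+|W^{(r)}|}{\sigma_nM_*^{1/2}}\prec1. \tag{A.5}$$

W.o.p., $L^{(r)}=M_*^{(r)}+o(M_*)$ and $W^{(r)}=o(M_*)$ on $T_n$, the minimizer of $L$ is unique, $\hat t_0=t_n+o(1)$, and

$$L(t)-L(\hat t_0)=\{\tfrac12+o(1)\}c_n(t-\hat t_0)^2\quad\text{for }t=t_n+o(1). \tag{A.6}$$

The variable $U=2Z(t_n)/c_n$ has mean zero and variance $\sim vh_n^p$. For normal errors, $h_n^{-p/2}U\to N(0,v)$.

**Lemma 3:** Let $\hat\sigma^2$ be a random variable with $|\hat\sigma^2/\sigma^2-1|\le e_n\le n^{-c}$ w.o.p., where $e_n$ is nonrandom. Suppose that $\hat t$ minimizes $Q+2\hat\sigma^2\operatorname{tr}S$ over $T_n$, or that w.o.p. it is a root in $I_n$ of $Q'+2\hat\sigma^2\operatorname{tr}S'=0$. Then

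$$\hat t-\hat t_0=U+\gamma(\hat\sigma^2/\sigma^2-1)+\mathrm{rem},$$

where $E(\mathrm{rem}^2;\Omega_n)=o(h_n^p+e_n^2)$ for an event $\Omega_n$ of overwhelming probability.

**Lemma 4:** Suppose $\epsilon=g+\epsilon^*$, where $g$ and $\epsilon^*$ are independent vectors of errors of the above type, with variances $\tau^2$ and $\sigma^2-\tau^2$, and $\tau\le n^{-c}\sigma_n$. Then w.o.p. every minimizer $\hat t_1$ of $|SY-\mu-g|^2$ satisfies

$$\hat t_1-\hat t_0=-\{\gamma+o(1)\}\tau^2/\sigma_n^2+o(h_n^{p/2}).$$

**Lemma 5:** Let $\Gamma$ be a symmetric matrix, $|\Gamma|=(\Gamma^2)^{1/2}$ and $A>0$. Let $\zeta$ have density $A^{-1}\cos^2\{\pi\zeta/(2A)\}$ on $[-A,A]$. Given $\zeta$, let

$$\mu\sim N\big(e^{\zeta\Gamma}\mu_0,\ \sigma^2(e^{2A|\Gamma|+2\zeta\Gamma}-I)\big).$$

Let $Y=\mu+\epsilon$, with $\epsilon\sim N(0,\sigma^2I)$ independent of $(\zeta,\mu)$, and put $Z=\langle\Gamma Y,\epsilon\rangle-\sigma^2\operatorname{tr}\Gamma$. Then for every measurable $\psi$,

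$$E\{Z-\psi(Y)\}^2\ge EZ^2-\pi^2\sigma^4/A^2 .$$

In the risk calculations below, $|t|\le\log n$ on $T_n$, and the other variables have fourth moments bounded by powers of $n$. Events of probability $O(n^{-k})$ for all $k$ can therefore be ignored.

**Proof of Theorem 1:** By (A.1),

$$Q\,\Xi-|\epsilon|^2=(L+W)\Xi+(|\epsilon|^2-2\sigma^2\operatorname{tr}S)(\Xi-1)-2\sigma^2\operatorname{tr}S .$$

Uniformly on $T_n$ we have $\ell=n^{-1}\operatorname{tr}S\to0$ and $\Xi-1\sim2\ell$. Also $|\epsilon|^2/(n\sigma^2)-1\prec n^{-1/2}$. By Lemma 2 the display is $\sim M_*$ w.o.p., so $\hat t=\log\hat h=t_n+o(1)$.

Differentiation shows that $\hat t$ solves $Q'+2\hat\sigma^2\operatorname{tr}S'=0$, where

$$\hat\sigma^2=\frac{Q(\hat t)}n\cdot\frac12\,\frac{d\log\Xi}{d\ell}\Big|_{\ell=\ell(\hat h)} .$$

The factor multiplying $Q(\hat t)/n$ is $1+\{q-2+o(1)\}\ell_n$. Since $M_*(t_n)=n\sigma^2\ell_n/(2\gamma)$, (A.1) gives

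$$\frac{Q(\hat t)}{n\sigma^2}=\frac{|\epsilon|^2}{n\sigma^2}+\Big\{\frac1{2\gamma}-2+o(1)\Big\}\ell_n .$$

Hence w.o.p.

$$\hat\sigma^2/\sigma^2-1=\{q-4+1/(2\gamma)+o(1)\}\ell_n+o(h_n^{p/2}).$$

Lemmas 2 and 3 now give both expansions. Finally $\ell_n/h_n^{p/2}$ is a constant times $n^{-1+3p(1+2a)/(2p+8)}$, which tends to zero exactly when $a<a_1$. ∎

**Proof of Theorem 2:** It suffices to treat small $\eta$. Put

$$\rho=n^{-3\eta/4}\ell_n,\qquad \alpha=\frac{K(0)\rho}{2V},\qquad \omega=\lfloor n^{\eta/8}/h_n\rfloor,$$

and let $g(x)=(2\rho)^{1/2}\sigma\cos(2\pi\omega x^{[1]})$, where $x^{[1]}$ is the first coordinate. For small $\eta$ and large $n$, we have $\omega<N/2$ and $n\rho\ge n^c$. Then $|g|^2=n\rho\sigma^2$ and $\langle g,\mu_0\rangle=0$. By (2.1), $\|g\|_{C^2}=O(n^{-\eta/8})$. By (A.2), $Sg$ and $S'g$ are $O(n^{-k})$ on $I_n$ for all $k$.

Generate two data sets with the same errors, from the functions $m_0$ and $(1+\alpha)m_0+g$, and label them 1 and 2. Let $B$ refer to $m_0$. On $I_n$, apart from the negligible terms containing $Sg$,

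$$Q_2-Q_1=(2\alpha+\alpha^2)B+2\alpha\langle(I-S)^2\mu_0,\epsilon\rangle+|g|^2+2\langle g,\epsilon\rangle,$$

$$L_2-L_1=(2\alpha+\alpha^2)B-2\alpha\langle S(I-S)\mu_0,\epsilon\rangle+|g|^2 .$$

As in (A.5), the inner products containing $\mu_0$ and their derivatives are $\prec\sigma^2D^{1/2}$, uniformly on $I_n$. Also $\langle g,\epsilon\rangle\prec\sigma^2(n\rho)^{1/2}$. So w.o.p., for $t=t_n+o(1)$,

$$Q_1\sim n\sigma^2,\qquad Q_2-Q_1\sim n\rho\sigma^2,\qquad Q_1'\sim2pK(0)\sigma^2D,$$

$$(Q_2-Q_1)'\sim(L_2-L_1)'\sim pK(0)\rho\sigma^2D .$$

Two things follow. First, since $L_1''\sim c_n$, the optimal log bandwidths satisfy $\hat t_{0,2}-\hat t_{0,1}\sim-\gamma\rho/2$. Second,

$$\Big(\log\frac{Q_2}{Q_1}\Big)'=\frac{(Q_2-Q_1)'}{Q_2}-\frac{Q_1'(Q_2-Q_1)}{Q_1Q_2}\sim-\frac{pK(0)\rho D}n<0 .$$

Let $u_1,u_2$ be the selected log bandwidths. If each were within $\gamma\rho/5$ of its optimum, both would be $t_n+o(1)$ and $u_2<u_1$. But multiplying the two inequalities which express the minimizing properties of $u_1$ and $u_2$ cancels $\Xi_n$, and gives

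$$(Q_2/Q_1)(u_2)\le(Q_2/Q_1)(u_1).$$

This contradicts the strict decrease of $Q_2/Q_1$. So w.o.p. one of the two errors is at least $\gamma\rho/5$, which exceeds $n^{-\eta}\ell_n$ for large $n$. Take $m_n$ to be the function for which this is more probable. ∎

**Proof of Theorem 3:** Let $\bar w=n^{-1}\sum_\Lambda w_j$. Both $\bar w$ and the denominator $\bar w^*$ of (2.4) are asymptotic to $N^{2s}\int_{[-1/2,1/2]^p}|2\pi u|^{2s}du$. Thus $b_n\sim\gamma R_n^2/(2\sigma_n^2\bar w)$. Also $\sigma_n^2\bar w\ge n^c$, because $a<2/p$.

*Upper bound.* Let $J^*(m)^2=\sum_{\Lambda^*}w_j|\theta_j(m)|^2$. The quadratic part of (2.4) is $Y^TGY$, where $G$ has trace one and eigenvalues in $[0,C/n]$. We have $\mu^TG\mu=J^*(m)^2/\bar w^*$ and $|G\mu|^2\le Cn^{-1}\mu^TG\mu$. Whenever $J^*(m)$ is bounded, Whittle's inequality (stated in the proof of Lemma 2) gives

$$\tilde\sigma^2-\sigma^2-\frac{J^*(m)^2-R^2/2}{\bar w^*}\prec\sigma_n^2n^{-1/2}. \tag{A.7}$$

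For large $n$, $J^*(m_0)=0$, so $0\le J^*(m)^2\le R_n^2$ on $\Theta_n$. By Lemma 3, $\log(\tilde h_{s,R_n}/\hat h_0)$ is the sum of $U$, a nonrandom term of modulus at most $\{1+o(1)\}b_n$, and a term of mean square $o(h_n^p+b_n^2)$. Since $EU=0$, the first bound follows. The second follows from (A.6).

*Lower bound.* We build two explanations of one data vector. Draw $\mu$ as in Lemma 5, with

$$\Gamma=S'(t_n),\qquad \sigma=\sigma_n,\qquad A=h_n^{p/2}\log n .$$

Fix $\eta\in(0,1)$ and put $\tau^2=(1-\eta)R_n^2/\bar w$. Independently draw $g\sim N(0,\tau^2I)$ and $\epsilon^*\sim N(0,(\sigma_n^2-\tau^2)I)$, and set

$$Y=\mu+(g+\epsilon^*)=(\mu+g)+\epsilon^* .$$

In the first explanation the parameters are $(\mu,\sigma_n)$. In the second they are $(\mu+g,(\sigma_n^2-\tau^2)^{1/2})$. In each, the errors are independent of the parameters and have the required normal law. Call the optimal log bandwidths $\hat t_0$ and $\hat t_1$.

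Both parameter pairs lie in $\Theta_n$ w.o.p. To see this, write $\mu=e^{\zeta\Gamma}\mu_0+f$. Then $J_s(e^{\zeta\Gamma}\mu_0-\mu_0)\le CA$. By (A.2) and the rapid decay of $\xi\cdot\nabla\hat K$,

$$E\{J_s(f)^2\mid\zeta\}\le\frac{CA\sigma_n^2}n\sum_jw_j|\lambda_j'|\le\frac{CA\sigma_n^2}n\,h_n^{-2s-p}\le Ch_n^{p/2+4-2s}\log n .$$

This is at most $n^{-c}$, because $s<2+p/4$. As $f$ is conditionally Gaussian, $J_s(\mu-\mu_0)=o(R_n)$ w.o.p. Further, $J_s(g)^2\sim\tau^2\bar w=(1-\eta)R_n^2$ w.o.p., and $\tau^2/\sigma_n^2\le n^{-c}$. This proves the claim.

The maximum risk of any selector $\hat t$ is therefore at least

$$\tfrac12E(\hat t-\hat t_0)^2+\tfrac12E(\hat t-\hat t_1)^2-O(n^{-k}). \tag{A.8}$$

Let $\bar t$ minimize $Q+2\sigma_n^2\operatorname{tr}S$. It is a function of $Y$ alone. Put $b=(1-\eta)b_n$, and let $U$ refer to the first explanation. Lemmas 3 and 4, applied conditionally on $\mu$, give

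$$\hat t_0=\bar t-U,\qquad \hat t_1=\bar t-U-2b,$$

up to terms of mean square $o(h_n^p+b_n^2)$. To this accuracy the two errors in (A.8) are $X-b$ and $X+b$, where $X=U+\hat t-\bar t+b$. The average of their squares is $X^2+b^2$.

Since $X-U$ is a function of $Y$, Lemmas 5 and 2 give

$$EX^2\ge EU^2-\frac{4\pi^2\sigma_n^4}{c_n^2A^2}\ge\{v+o(1)\}h_n^p-\frac{Ch_n^p}{\log^2n}.$$

By Minkowski's inequality, (A.8) is at least $\{1+o(1)\}\{vh_n^p+(1-\eta)^2b_n^2\}$. Let $\eta\to0$.

For the excess error, choose a nonrandom $\eta_n\to0$ such that $|\hat t_0-t_n|\le\eta_n$ w.o.p., uniformly on $\Theta_n$. Project $\hat t$ onto $[t_n-\eta_n,t_n+\eta_n]$. W.o.p. this does not increase $L$, because $L$ is convex on $I_n$ and exceeds $(1+c)M_*(t_n)$ outside $I_n$. Now apply (A.6), and the bound just proved, to the projected selector. ∎

**Proof of Theorem 4:** A comparison of exponents shows that $r_n=O(h_n^{p/2})$ if $a\le a_2$, and $r_n\ge n^ch_n^{p/2}$ for large $n$ if $a>a_2$.

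Take $s=2$. For any trigonometric polynomial $f$ and large $n$, Lemma 1 gives $J^*(m)\le J_2(m-f)\le C\|m-f\|_{C^2}$. Hence $J^*(m)\to0$. By (A.7) and Lemma 3,

$$\log(\tilde h_{2,0}/\hat h_0)=U+o_p(h_n^{p/2}+r_n).$$

With Lemma 2 this proves (i) and (ii).

For (iii) we may enlarge $\eta_n$ so that $\eta_n\ge1/\log n$. Let $\pi_n(m,\sigma_0)$ be the probability that some minimizer of $L$ is at distance at most $\eta_n^{1/2}r_n$ from $\hat t=\log\hat h$.

The function $\pi_n$ is upper semicontinuous. Indeed the law of $Y$ is continuous in total variation. For fixed $Y$ the indicator of the event is upper semicontinuous in $m$, since $T_n$ is compact and limits of minimizers are minimizers. Fatou's lemma then applies. Consequently the sets

$$F_k=\bigcap_{n\ge k}\{\pi_n\ge0.9\}$$

are closed. Their union contains every point at which the error is $O_p(\eta_nr_n)$, so it suffices to show that each has empty interior.

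Suppose not. Then some $F_k$ contains a neighborhood of a point $(m_0,\sigma_0)$ with $m_0$ a nonconstant trigonometric polynomial. Let $\varphi$ be a smooth function supported in $(-\frac12,\frac12)^p$ with $\varphi(0)=1$. Let the $\xi_i$ be independent copies of a bounded variable $\xi$ whose first $d\ge2$ moments are those of a standard normal variable $\xi^*$. Gauss–Hermite quadrature supplies one for each $d$. Put

$$\tau^2=\eta_n^{1/4}N^{-4},\qquad g(x)=\tau\sum_i\xi_i\varphi(N(x-x_i)).$$

Then $\|g\|_{C^2}\le C\eta_n^{1/8}$. Let $P_0$ be the model $(m_0,\sigma_n)$. Let $P_1$ be the mixture with regression function $m_0+g$ and error variance $\sigma_n^2-\tau^2$. For large $n$ all the corresponding parameters lie in $F_k$.

The laws of $Y$ under $P_0$ and $P_1$ approach each other in total variation. To check this, put $u=\tau/(\sigma_n^2-\tau^2)^{1/2}\le n^{-c}$. The sum of $u\xi$ and an independent standard normal variable has density $\sum_lu^lE(\xi^l)\mathrm{He}_l/l!$ relative to the standard normal law, where the $\mathrm{He}_l$ are the Hermite polynomials. The same holds with $\xi^*$ in place of $\xi$. By orthogonality and the bound $(E\xi^{*l})^2\le l!$, the $L^1$ distance between the two laws is at most

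$$\Big\{\sum_{l>d}u^{2l}(E\xi^l-E\xi^{*l})^2/l!\Big\}^{1/2}=O(u^{d+1}).$$

For $n$ independent coordinates the distance is $O(nu^{d+1})$, which tends to zero for a large fixed $d$.

Let $t^\circ(Y)$ minimize $|SY-\mu_0|^2$. Under $P_0$ this is w.o.p. the unique optimum. Under $P_1$, Lemma 4 shows that w.o.p. every optimum equals

$$t^\circ(Y)-\{\gamma+o(1)\}\eta_n^{1/4}r_n/\sigma_0^2 .$$

The event $|\hat t-t^\circ(Y)|\le\eta_n^{1/2}r_n$ depends only on $Y$. It has probability at least $0.9-o(1)$ under $P_0$ and at most $0.1+o(1)$ under $P_1$. This is a contradiction.

Finally, if $m$ is nonconstant and the excess error is $O_p(\sigma^2/n)$, Lemma 2 gives $\hat t-\hat t_0=O_p(h_n^{p/2})=O_p(n^{-c}r_n)$. The constant functions are nowhere dense, so the last assertion follows. ∎

**Proof of Lemma 1:** The lattice Laplacian, formed from second differences divided by $N^{-2}$, has eigenvalues $-4N^2\sum_{l=1}^p\sin^2(\pi j_l/N)$. These have modulus at least $16|j|^2$ on $\Lambda$. Its values on $f$ are bounded by $C\|f\|_{C^2}$, so Parseval's identity gives the first assertion.

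Poisson summation gives $\lambda_j=\sum_{l\in\mathbb Z^p}\hat K(h(j+Nl))$. The function $\hat K$ and all its derivatives decrease rapidly, and $|h(j+Nl)|\ge n^\delta|l|/2$ for $l\ne0$. This proves (A.2).

The traces, multiplied by $h^p$, are then Riemann sums of rapidly decreasing functions, with $h\to0$ and $Nh\to\infty$. Their limits follow from $\int(\xi\cdot\nabla)^r(\hat K^2)=(-p)^rV$ and $\int(\xi\cdot\nabla\hat K)^2=V_1$.

Next, $(\xi\cdot\nabla)^r(1-\hat K)$ is bounded by $C|\xi|^2$, and equals $2^{r-1}\kappa|2\pi\xi|^2+O(|\xi|^4)$. So the vector $n^{-1/2}h^{-2}(I-S)^{(r)}\mu$, which is linear in $m$, has norm at most $CJ_2(m)$. This completes (A.3).

For a fixed trigonometric polynomial $m$, the inner product of two such vectors, of orders $r$ and $r^*$, tends to $2^{r+r^*-2}\kappa^2\int(\Delta m)^2$. Approximate $m_0$ in $C^2$ by trigonometric polynomials and use the norm bound. The limit is then $2^{r+r^*}\beta$, uniformly as $J_2(m-m_0)\to0$. Leibniz's rule gives the rest of (A.4). ∎

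**Proof of Lemma 2:** We use Theorem 2 of Whittle (1960). For independent centered variables $\xi_i$ with bounded moments of order $2k$, $k\ge2$, it bounds the $L^k$ norm of $\langle b,\xi\rangle$ by $C|b|$. It bounds that of $\xi^TG\xi-E\xi^TG\xi$ by $C(\operatorname{tr}GG^T)^{1/2}$. Apply it to $W$ and to

$$L-M=-2\langle S(I-S)\mu,\epsilon\rangle+\epsilon^TS^2\epsilon-\sigma^2\operatorname{tr}S^2 .$$

By (A.3), their derivatives of order at most 3 have $L^k$ norm at most $C\sigma_nM_*^{1/2}$ at each $t$. On a unit interval $\sup|F|\le\int(|F|+|F'|)$, and $M_*$ varies by a bounded factor. Since $O(\log n)$ such intervals cover $T_n$, Markov's inequality gives (A.5).

As $M_*\ge c\sigma_n^2D$, we have $\sigma_nM_*^{1/2}\le n^{-c}M_*$. With (A.4) this gives the approximations to $L^{(r)}$ and $W^{(r)}$. The form of $M_*$ then puts every minimizer of $L$ at $t_n+o(1)$, and shows that $L''\ge c\,c_n$ on $I_n$. Uniqueness and (A.6) follow.

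Write $Z=\langle S'\mu,\epsilon\rangle+\epsilon^TS'\epsilon-\sigma^2\operatorname{tr}S'$ at $t_n$. The diagonal entries of $S'$ are $O(D/n)$, so the diagonal part has variance $O(\sigma^4D^2/n)=o(\sigma^4D)$. The linear and off-diagonal parts are uncorrelated. Hence

$$\operatorname{var}Z\sim\sigma^2|S'\mu|^2+2\sigma^4\operatorname{tr}\{(S')^2\}\sim\sigma_n^4D(pV+2V_1),$$

which gives the variance of $U$.

For normal errors, diagonalize $S'$. Its eigenvalues are bounded, so the cumulant of $Z$ of order $r\ge3$ is $O(\sigma^{2r-4}\operatorname{var}Z)$. The standardized cumulant is $O(D^{1-r/2})$, and asymptotic normality follows. ∎

**Proof of Lemma 3:** By (A.1) and Lemma 2, $Q+2\hat\sigma^2\operatorname{tr}S-|\epsilon|^2\sim M_*$ on $T_n$ w.o.p. A minimizer is therefore a root in $I_n$. At any such root,

$$L'(\hat t)=2Z(\hat t)+2pK(0)e^{-p\hat t}(\hat\sigma^2-\sigma^2). \tag{A.9}$$

Let $t_0=t_n+o(1)$ be the nonrandom minimizer of $M$. By (A.5), both $L'(t_0)$ and $\sup_{I_n}(|Z|+|Z'|)$ are $\prec\sigma_n^2D^{1/2}$. Since $L''\ge c\,c_n$ on $I_n$, (A.9) gives

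$$|\hat t_0-t_0|+|\hat t-t_0|\prec D^{-1/2}+e_n\le n^{-c}.$$

So w.o.p. $Z(\hat t)=Z(t_0)+o(\sigma_n^2D^{1/2})$, $e^{-p\hat t}\sim D$, and $L'(\hat t)=\{1+o(1)\}c_n(\hat t-\hat t_0)$. The moment bound on $Z'$ shows that $Z(t_0)-Z(t_n)$ has $L^2$ norm $o(\sigma_n^2D^{1/2})$. Substitute these in (A.9) and use $2pK(0)\sigma_n^2D/c_n=\gamma$. ∎

**Proof of Lemma 4:** We have

$$|SY-\mu-g|^2-|g|^2=L-2\tau^2\operatorname{tr}S-2F,$$

where

$$F=-\langle(I-S)\mu,g\rangle+\langle S\epsilon^*,g\rangle+g^TSg-\tau^2\operatorname{tr}S .$$

The argument for (A.5) gives $\sup_{T_n}(|F|+|F'|)/(\tau M_*^{1/2})\prec1$. Thus $L-2\tau^2\operatorname{tr}S-2F\sim M_*$ w.o.p., and $\hat t_1=t_n+o(1)$. Setting the derivative to zero,

$$\{1+o(1)\}c_n(\hat t_1-\hat t_0)=-\{2+o(1)\}pK(0)\tau^2D+2F'(\hat t_1).$$

Finally $F'(\hat t_1)/c_n\prec(\tau/\sigma_n)D^{-1/2}$, which is $o(h_n^{p/2})$ w.o.p. ∎

**Proof of Lemma 5:** The prior covariance is nonnegative definite, because $A|\Gamma|+\zeta\Gamma$ is. For smooth, compactly supported $\phi$, Gaussian integration by parts given $\mu$ yields

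$$E\{Z\phi(Y)\}=\sigma^2E\langle\Gamma Y,\nabla\phi(Y)\rangle .$$

Given $\zeta$, the vector $Y$ is $N(e^{\zeta\Gamma}\mu_0,\sigma^2e^{2A|\Gamma|+2\zeta\Gamma})$. So $Y=e^{\zeta\Gamma}Y_0$, where $Y_0\sim N(\mu_0,\sigma^2e^{2A|\Gamma|})$ is independent of $\zeta$. It follows that

$$\langle\Gamma Y,\nabla\phi(Y)\rangle=\frac{\partial}{\partial\zeta}\phi(e^{\zeta\Gamma}Y_0).$$

The density of $\zeta$ vanishes at $\pm A$ and has Fisher information $\pi^2/A^2$. Integration by parts in $\zeta$ and the Cauchy–Schwarz inequality give

$$|E\{Z\phi(Y)\}|\le\pi\sigma^2A^{-1}\{E\phi(Y)^2\}^{1/2}.$$

Such $\phi$ are dense in $L^2$ of the law of $Y$, so $E[\{E(Z\mid Y)\}^2]\le\pi^2\sigma^4/A^2$. The lemma follows, since $E(Z\mid Y)$ is the best predictor of $Z$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026), "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

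Cai, T. T., Levine, M. and Wang, L. (2009), "Variance function estimation in multivariate nonparametric regression with fixed design," *Journal of Multivariate Analysis*, 100, 126-136.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026), "Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach," arXiv:2609.08783.

Gill, R. D. and Levit, B. Y. (1995), "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, 1, 59-79.

Hall, P. and Johnstone, I. (1992), "Empirical functionals and efficient smoothing parameter selection," *Journal of the Royal Statistical Society*, series B, 54, 475-530.

Hall, P. and Marron, J. S. (1987), "On the amount of noise inherent in bandwidth selection for a kernel density estimator," *Annals of Statistics*, 15, 163-181.

Hall, P. and Marron, J. S. (1991), "Lower bounds for bandwidth selection in density estimation," *Probability Theory and Related Fields*, 90, 149-173.

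Härdle, W., Hall, P. and Marron, J. S. (1988), "How far are automatically chosen regression smoothing parameters from their optimum?" *Journal of the American Statistical Association*, 83, 86-95. Manuscript dated November 1985.

Li, Q. and Racine, J. (2004), "Cross-validated local linear nonparametric regression," *Statistica Sinica*, 14, 485-512.

Munk, A., Bissantz, N., Wagner, T. and Freitag, G. (2005), "On difference-based variance estimation in nonparametric regression when the covariate is high dimensional," *Journal of the Royal Statistical Society*, series B, 67, 19-41.

Rice, J. (1984), "Bandwidth choice for nonparametric regression," *Annals of Statistics*, 12, 1215-1230.

Spokoiny, V. (2002), "Variance estimation for high-dimensional regression models," *Journal of Multivariate Analysis*, 82, 111-133.

Stein, C. M. (1981), "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, 9, 1135-1151.

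Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008), "Effect of mean on variance function estimation in nonparametric regression," *Annals of Statistics*, 36, 646-664.

Whittle, P. (1960), "Bounds for the moments of linear and quadratic forms in independent variables," *Theory of Probability and Its Applications*, 5, 302-305.
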